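# A Universal Abstraction Barrier for ZF Set Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dunne, Wells and Kamareddine added primitive non-set ordered pairs to ZF, and proposed doing the same for the elements of mathematical structures in general. Their consistency proof implements the new objects as tagged sets. This method does not extend to all structures: ZF cannot define a representative of each isomorphism type, and some coherent specifications have no model at all in ZFC.

We present ZFD, a set theory in which every set-sized amalgamation class of finite structures, with arbitrary objects as symbols, has a dedicated Fraïssé limit made of non-sets. In ZFD every structure has an abstract copy that depends only on its isomorphism type, and every field has a canonical algebraic closure. We prove that ZFD has the same theorems about pure sets as ZF, and that each of its sentences is equivalent to a sentence about pure sets. Tuples from a data type that satisfy the same specified facts are indiscernible over all parameters not involving that data type. Every countable transitive model $V$ of ZF is the pure part of a countable transitive model of ZFD, unique up to isomorphism. This model contains a copy of each rank-initial segment, over a set of urelements, of every countable transitive model of ZF with urelements whose pure part is $V$. ZFD refutes full Choice, but adding Choice for pure sets gives a conservative extension of ZFC.

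## 1 Introduction

### 1.1 Background: Set Theory and Abstract Data Types

In ZF, each mathematical object has to be encoded as a set, and the encoding gives it unintended properties. Dunne, Wells and Kamareddine [4] remove these 'accidental theorems' for ordered pairs. Their theory ZFP has pairs as primitive non-sets, which may be nested freely with sets. They prove it consistent relative to ZF by building a cumulative hierarchy of tagged sets.

They close with a wider aim: set theories with *abstract data types*, where the elements of a mathematical structure are non-sets reserved for that structure. This raises three questions. Which data types can be added without changing the mathematics of pure sets? Can they all be added together, each allowed to depend on the others? And can one prove that the barrier hides whatever was not specified? This paper answers these questions for set-sized data types.

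### 1.2 The Issue of Representation and the Case of Symmetric Structures

An ordered pair is determined by its projections, so a tag suffices to implement it. The elements of a structure with automorphisms are not determined in this way. To implement *the* algebraic closure of a field, or *the* abstract group of a given isomorphism type, one has to select a copy.

Such selections cannot always be made. ZF cannot define a representative of each cardinality [18], and ZFC cannot define, without parameters, an algebraic closure for each field [10]. There may even be nothing to select. Some specifications have a unique countable model once enough sets are made countable, and yet have no model in ZFC [12, 14]. Hence a general abstraction barrier cannot be justified by an implementation hidden behind it.

### 1.3 ZFD: Extending ZF Set Theory with Primitive Data Types

We take a *specification* to be an amalgamation class: a list of the permitted finite configurations of elements, any two of which can be glued along a common part. Its size is unrestricted, and its symbols may be any objects, including elements of other data types. ZFD asserts that each specification has a model made of non-sets dedicated to it. We prove the following.

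1. **Conservativity** (Theorem 5.2). A sentence about pure sets is provable in ZFD iff it is provable in ZF.
2. **No new undecided questions** (Theorem 5.2). Every sentence of ZFD is provably equivalent to a sentence about pure sets.
3. **The barrier** (Theorem 5.3). Tuples from a data type which satisfy the same specified facts satisfy the same formulas of ZFD, with any parameters that do not involve that data type.
4. **Universality** (Theorems 4.8 and 5.4). Over a countable transitive model $V$ of ZF there is exactly one countable transitive model of ZFD, up to isomorphism. It contains a copy of every rank-initial segment, over a set of non-sets, of every countable transitive universe with non-sets and pure part $V$.

Item 4 answers the first question above. Over such a $V$, any structure with pure symbols that can be added without adding pure sets is already supplied by ZFD, together with its higher-order properties. There is a price: some sets of non-sets cannot be well-ordered. Choice may still be assumed for pure sets, and hence for their abstract copies.

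The proof builds a cumulative hierarchy *outside* $V$, where every specification is countable and so has a model. Amalgamation lets each automorphism of a tier extend to all later tiers, and so later tiers add no subsets to earlier ones. Although $V$ need not contain a copy of a tier, it contains a complete description of the finite tuples of that tier. These descriptions yield Separation, Replacement, and a translation of formulas into ZF.

### 1.4 Related Work

Dunne, Wells and Kamareddine [5] and Dunne and Wells [3] generalise ZFP to theories assembled from features such as pairs, ordinals and functions. Their models are again hierarchies built from sets. Hamkins and Yao [8] show that urelements add no isomorphism types when each set is equinumerous with a pure set, and ask why a foundation should accommodate other sets of urelements. Proposition 3.5 and Theorem 5.2 together give one reason.

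Abstract copies made of featureless units go back to Cantor and Dedekind. Fine [6] reconstructs them using arbitrary objects, and Linnebo and Pettigrew [15] discuss the difficulty caused by structures that are not rigid.

Our tools are due to Fraïssé (see [9]) and Scott [19]. Knight, Montalbán and Schweber [12] use a lemma of Solovay [20] to show that the Scott analysis of a generically presentable structure belongs to the ground model; see also [11, 21]. Lemma 4.5 adapts their argument to a whole hierarchy over ZF. They also establish the boundary between $\aleph_1$ and $\aleph_2$ for a single structure, building on [2, 14]. Proposition 3.5 is a variant of these known examples.

A single amalgamation class gives an atomic topos [1], which may have no points (see [16]), and Fourman [7] interprets set theory with atoms in Grothendieck toposes. The possibility of adding one such structure without changing the pure sets is implicit in that work. Masters [17] shows that the theory of the finite-support permutation model of a given pure structure is determined by the pure universe. What we add is the treatment of all specifications together, iterated through the ordinals so that they may mention earlier non-sets, with full Replacement, a relatively complete axiomatisation, and universality.

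### 1.5 Outline

Section 2 presents structures, specifications and types. Section 3 gives the axioms of ZFD and derives some data types. Section 4 constructs the model. Section 5 proves the results comparing ZF and ZFD, and Section 6 concludes.

## 2 Formal Machinery

### 2.1 Set Theory with Non-Sets

The theory ZFU has the predicate symbols $\in$ and $\mathsf{Set}$. Only sets have members, and Extensionality is restricted to sets. Pairing, Union, Power Set, Infinity, Foundation, Separation and Replacement are as usual. The non-sets may form a proper class.

A set is *pure* if its transitive closure contains only sets. The pure sets satisfy ZF, and $\varphi^{\mathsf{pure}}$ is the relativisation of $\varphi$ to them. For a set $U$ of non-sets, let
$$R_0(U)=U,\qquad R_{\alpha+1}(U)=U\cup\mathcal P(R_\alpha(U)),\qquad R_\lambda(U)=\bigcup_{\alpha<\lambda}R_\alpha(U)\quad(\lambda\text{ a limit}).$$

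When discussing models we work in ZFC, and speak as though an unlimited supply of urelements were available. These can be simulated by tagging. A *transitive model* has a transitive domain and interprets $\in$ and $\mathsf{Set}$ correctly. 'Countable' includes finite.

### 2.2 Structures and Specifications

A *tuple* is a finite sequence. A *structure* $M$ consists of a set $|M|$ and a set of *facts* $\langle s,\bar x\rangle$, where $\bar x$ is a nonempty tuple from $|M|$ and the *symbol* $s$ is any object. We write $M\models s(\bar x)$ for such a fact, and often write $M$ for $|M|$. Operations are represented by their graphs, and higher-order data by extra sorts.

An *embedding* is an injection $f:M\to N$ such that $M\models s(\bar x)$ iff $N\models s(f\bar x)$, for all $s$ and $\bar x$. Thus embeddings do not move symbols. For an injective tuple $\bar x$ of length $n$, let $M[\bar x]$ be the structure with domain $n$ that makes $\bar x$ an embedding.

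**Definition 2.1.** A *specification* is a nonempty set $K$ of structures, whose domains are natural numbers, such that:

- **K1.** If $B\in K$ and $\bar x$ is an injective tuple from $B$, then $B[\bar x]\in K$.
- **K2.** For embeddings $f:B\to C$ and $g:B\to D$ between members of $K$, there are $E\in K$ and embeddings $f':C\to E$ and $g':D\to E$ with $f'f=g'g$.

A *limit* of $K$ is a structure $M$ such that:

- **L1.** $M[\bar x]\in K$ for every injective tuple $\bar x$ from $M$.
- **L2.** For embeddings $f:B\to C$ and $g:B\to M$ with $B,C\in K$, there is an embedding $h:C\to M$ with $hf=g$.

Both notions are absolute for transitive models of ZFU. We use the following published results.

**Lemma 2.2 (ZFC).**

1. (Fraïssé; [9, §7.1].) *A specification with countably many members and symbols has a countable limit. If $M,N$ are countable limits of it and $M[\bar x]=N[\bar y]$, then some isomorphism $M\to N$ sends $\bar x$ to $\bar y$. The tuples may be empty.*
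2. ([2]; [12, Lemma 3.11].) *A specification with at most $\aleph_1$ members and symbols has a limit of size at most $\aleph_1$.*

### 2.3 Scott Types in ZFU

The *diagram* $\mathrm{dg}(\bar x)$ of a tuple from $M$ records its length, which entries are equal, and all $\langle s,\bar\imath\rangle$ such that $M\models s(\bar x\circ\bar\imath)$. Here $\bar\imath$ ranges over tuples of indices. Define
$$\mathrm{tp}^\xi(\bar x)=\big\langle \mathrm{dg}(\bar x),\ \{\langle\eta,\mathrm{tp}^\eta(\bar xy)\rangle\mid \eta<\xi,\ y\in M\}\big\rangle .$$
As $\xi$ grows, these maps induce finer equivalence relations on the set of tuples. By Replacement there is a least $\rho$ for which $\mathrm{tp}^\rho$ and $\mathrm{tp}^{\rho+1}$ induce the same relation. The *type* of $\bar x$ is $\mathrm{tp}_M(\bar x)=\mathrm{tp}^\rho(\bar x)$. Types are preserved by isomorphisms and are absolute for transitive models containing $M$. They are pure sets when the symbols of $M$ are pure.

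**Lemma 2.3.** *Suppose $\bar x$ and $\bar y$ have the same type in $M$. Then so do $\bar x\circ\bar\imath$ and $\bar y\circ\bar\imath$. For each $x'$ there is $y'$ such that $\bar xx'$ and $\bar yy'$ have the same type. If $M$ is countable, an automorphism sends $\bar x$ to $\bar y$.*

*Proof.* The first claim holds for each $\mathrm{tp}^\xi$, by induction on $\xi$. The second holds because $\mathrm{tp}^{\rho+1}(\bar x)=\mathrm{tp}^{\rho+1}(\bar y)$. The third follows by going back and forth. ∎

Let $M^*$ have domain $|M|$ and the facts $\langle\mathrm{tp}_M(\bar x),\bar x\rangle$ for nonempty $\bar x$. Let $K(M)$ be the set of all $M^*[\bar x]$. The next lemma shows that every structure arises from a specification built out of its symbols.

**Lemma 2.4.** *$K(M)$ is a specification and $M^*$ is a limit of it. It depends only on the isomorphism type of $M$, and is pure if the symbols of $M$ are. In any limit $L$ of $K(M)$, each nonempty tuple $\bar u$ satisfies exactly one symbol $t(\bar u)$. The pairs with $t(\bar u)=\mathrm{tp}_M(\bar x)$, together with the pair of empty tuples, have the back-and-forth property.*

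*Proof.* K1 and L1 are immediate. By Lemma 2.3, injective tuples induce the same structure in $M^*$ iff they have the same type in $M$. Given embeddings $f:B\to M^*[\bar x]$ and $g:B\to M^*$, the tuples $\bar x\circ f$ and $g$ therefore have the same type. Extending $g$ one entry at a time gives L2. For K2, embed $D$ in $M^*$, use L2 to embed $C$ compatibly, and take the structure induced on the union of the images. Invariance and purity are inherited from types. The last two claims follow from L1 and L2 for $L$ and $M^*$. ∎

Since $t(\bar u)$ includes a diagram, we can *read off* on $L$ relations for the original symbols of $M$.

## 3 Extending ZF to ZFD

### 3.1 Definitions and Axioms of ZFD

We add two binary predicate symbols to ZFU. The formula $u:K$ means that $u$ is an element of the data type specified by $K$. The formula $K\triangleright f$ means that $f$ is a fact of that data type. Let
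$$\mathrm{Lim}\,K=\big\langle\{u\mid u:K\},\ \{f\mid K\triangleright f\}\big\rangle .$$
Axiom D1 below ensures that this exists for each specification $K$. We can then define
$$W_0=\emptyset,\qquad W_{\alpha+1}=\mathcal P(W_\alpha)\cup\{u\mid u:K\text{ for some specification }K\in W_\alpha\},$$
taking unions at limits. Given D2, these tiers are transitive and increasing. An object in $W_{\delta+1}\setminus W_\delta$ has *level* $\delta$.

We regard $W_\alpha$ as a structure, with fixed pure symbols for the following relations:

- $\mathsf{Set}(x)$, $x\in y$, and $u:K$;
- '$x$ has level $\delta$', for each $\delta$;
- $H(s,u_0,\dots,u_n)$, meaning that $\mathrm{Lim}\,K\models s(u_0,\dots,u_n)$ where $u_0:K$.

Note that the possibly impure symbol $s$ is an *argument* of $H$. Write $\mathrm{tp}_\alpha$ for types in this structure. These types are pure sets.

**Definition 3.1.** The axioms of ZFD are those of ZFU, with Separation and Replacement for all formulas of the extended language, and the following.

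- **D1. Formation.** For each specification $K$, the two classes in $\mathrm{Lim}\,K$ are sets, and $\mathrm{Lim}\,K$ is a limit of $K$.
- **D2. Dedication.** If $u:K$ or $K\triangleright f$, then $K$ is a specification. If $u:K$, then $u$ is a non-set, and $u:K'$ holds only for $K'=K$.
- **D3. Generation.** Every object belongs to some $W_\alpha$.
- **D4. Finite Support.** For each $\alpha$ and each set $X\subseteq W_\alpha$ there is a tuple $\bar a$ from $W_\alpha$ such that, for $b\in W_\alpha$, whether $b\in X$ depends only on $\mathrm{tp}_\alpha(\bar ab)$.

D3 plays the part of the strengthened Foundation axiom of ZFP. D4 says that each set can be described using finitely many earlier objects and one pure set of types.

### 3.2 Discussion

**Ordered Pairs.** Given objects $a,b$, let $K$ consist of the empty structure and the one-point structure whose point satisfies just the unary symbols $\langle0,a\rangle$ and $\langle1,b\rangle$. Then $\mathrm{Lim}\,K$ has exactly one element, which we may call $(a,b)$. These non-sets satisfy the five ordered pair axioms of ZFP.

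**Abstract Copies.** The following applies to all structures, including those built from other abstract copies.

**Theorem 3.2.** *There is a definable operation $\mathrm{Ab}$ on structures for which ZFD proves:*

1. *$\mathrm{Ab}\,M\cong M$, and the elements of $\mathrm{Ab}\,M$ belong to a single data type $L$.*
2. *If $M\cong N$ then $\mathrm{Ab}\,M=\mathrm{Ab}\,N$. Otherwise their domains are disjoint.*
3. *If an automorphism of $\mathrm{Ab}\,M$ sends an injective tuple $\bar u$ to $\bar v$, then $L[\bar u]=L[\bar v]$.*

*Proof.* Back-and-forth equivalence does not imply isomorphism, so we first adjoin coordinate systems to $M$. Let $\mathcal C$ be the set of those isomorphic copies of $M$ that have least level. A *chart* is a pair $\langle N,e\rangle$ with $N\in\mathcal C$ and $e:N\to M$ an isomorphism. Let $M^\sharp$ be the disjoint union of $|M|$ and the set of charts, with these facts:

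- $\langle0,N\rangle$ holds of each chart $\langle N,e\rangle$;
- $\langle1,a\rangle$ holds between $\langle N,e\rangle$ and $e(a)$, for $a\in N$;
- $\langle2,s\rangle$ holds of $\bar x$ whenever $M\models s(\bar x)$.

Let $L=\mathrm{Lim}\,K(M^\sharp)$, and read off these relations on $L$. Let $\mathrm{Ab}\,M$ consist of the points satisfying no $\langle0,N\rangle$, with each $\langle2,s\rangle$ renamed $s$.

Fix a chart $p=\langle N,e\rangle$ and a point $q\in L$ with $t(q)=\mathrm{tp}(p)$. Go back and forth from $p$ and $q$, using Lemma 2.4. For each $a\in N$, exactly one point $f(a)$ is related to $q$ by $\langle1,a\rangle$, and $f$ is a bijection from $N$ onto $\mathrm{Ab}\,M$. Moreover $t(q,f\bar a)=\mathrm{tp}(p,e\bar a)$ for all $\bar a$, since $e\bar a$ is the only possible match for $f\bar a$. So $f$ is an isomorphism, which proves (1).

An isomorphism $M\to N$ induces one from $M^\sharp$ to $N^\sharp$, so the two specifications are equal. Conversely, equal specifications give equal abstract copies, and hence $M\cong N$ by (1). With D2 this proves (2).

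For (3), write $\bar u=f\bar a$ and $\bar v=f\tau\bar a$ with $\tau$ an automorphism of $N$. Then $e\tau e^{-1}$ induces an automorphism of $M^\sharp$ sending $e\bar a$ to $e\tau\bar a$. So $t(\bar u)=t(\bar v)$. ∎

**Corollary 3.3.** *In ZFD every set $X$ has a definable cardinal that is a set of non-sets equinumerous with $X$. Two sets have the same cardinal iff they are equinumerous.*

**Algebraic Closures.** Formation also supplies structures whose existence usually depends on Choice.

**Proposition 3.4.** *In ZFD there is a definable operation assigning an algebraic closure to every field $F$.*

*Proof.* Regard each finite extension $E$ of $F$ as a structure in which a polynomial $P$ over $F$ in $n$ variables holds of an $n$-tuple $\bar x$ iff $P(\bar x)=0$. Let $K$ be the set of all $E[\bar x]$. Tuples inducing the same structure generate $F$-isomorphic subfields. Two finite extensions of a common subfield embed in the quotient of their tensor product by a proper ideal of greatest dimension. So $K$ is a specification.

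Each finite part of $\mathrm{Lim}\,K$ embeds in some $E$. By L2 it can be enlarged by any element of any finite extension of $E$. Hence the symbols $X_0+X_1-X_2$, $X_0X_1-X_2$ and $X_0-c$ (for $c\in F$) make $\mathrm{Lim}\,K$ an algebraic field extension of $F$ in which every nonconstant polynomial has a root. ∎

**Design Alternatives.** An alternative considered in [4] is to keep every object a set and leave its representation unspecified. For general data types this is not conservative. The proof uses the free set argument of Kuratowski [13].

**Proposition 3.5 (ZFU).** *For each set $X$ there is a specification $K_X$, pure if $X$ is, such that every limit of $K_X$ maps onto $X$ and has no subset of size $\aleph_2$.*

*Proof.* A *system* is a finite set $Y$ with a colouring $Y\to X$ and a map $F$ from two-element subsets of $Y$ to subsets of $Y$. We require that, among any three distinct points, one belongs to the $F$-value of the other two. The *shape* of a tuple $\bar y$ is the isomorphism type of its closure under $F$, with colours and with $\bar y$ marked. We represent a shape by the set of its copies on natural numbers. Regard each system as a structure with the facts $\langle\text{shape of }\bar y,\bar y\rangle$, and let $K_X$ be the set of all $Y[\bar y]$.

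For K2, consider tuples of the same shape in systems $Y$ and $Z$. Identify their closures, so that $Y\cap Z$ is this common closure. Put $F\{y,z\}=Y\cup Z$ for $y\in Y\setminus Z$ and $z\in Z\setminus Y$. Every triple contained in neither $Y$ nor $Z$ includes such a pair, so $Y\cup Z$ is a system. Both $Y$ and $Z$ are closed in it, so shapes are unchanged.

On a limit of $K_X$, read off colours and the relation $z\in F\{x,y\}$ from shapes. Every colour occurs, and the condition on triples holds. Each $F\{x,y\}$ is finite, because the shape of $(x,y)$ bounds the size of its finite subsets.

Suppose the limit contains a copy of $\omega_2$. Take $z\in\omega_2\setminus\omega_1$ outside all $F\{x,y\}$ with $x,y<\omega_1$. Take $y\in\omega_1\setminus\omega$ outside all $F\{x,z\}$ with $x<\omega$. Take $x<\omega$ outside $F\{y,z\}$. This counting needs no Choice, since finite sets of ordinals have canonical enumerations. The points $x,y,z$ violate the condition on triples. ∎

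Thus no limit of $K_{\omega_2}$ can be well-ordered, and ZFD refutes full Choice. If its data types were made of pure sets, it would refute Choice for pure sets. Likewise, ZFC cannot build a tagged cumulative hierarchy that satisfies ZFD and has the whole universe as its pure part. We need a different kind of model construction.

## 4 A Model of ZFD

In this section we work in ZFC.

### 4.1 The Cumulative Hierarchy

**Definition 4.1.** Let $Z$ be a countable set of pure sets and $\eta$ a countable ordinal. A *$Z$-tower of length $\eta$* is an increasing sequence $(A_\alpha)_{\alpha\le\eta}$ of countable transitive structures, with the symbols used for $W_\alpha$ in Section 3.1. We require $A_0=\emptyset$ and unions at limits. Write $\mathrm{tp}_\alpha$ for types in $A_\alpha$. Call a specification *new at $\alpha$* if it lies in $A_\alpha$ and in no earlier tier. Then $A_{\alpha+1}$ is obtained from $A_\alpha$ by adding:

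1. the sets $[\bar a,S]_\alpha=\{b\in A_\alpha\mid\mathrm{tp}_\alpha(\bar ab)\in S\}$, for all tuples $\bar a$ from $A_\alpha$ and all $S\in Z$;
2. for each specification $K$ new at $\alpha$, the elements of a countable limit $L_K$ of $K$, these limits being pairwise disjoint sets of fresh urelements.

Objects not already present get level $\alpha$. The symbols $\in$ and $\mathsf{Set}$ have their true meanings. We put $u:K$ for $u\in L_K$, and $H(s,\bar u)$ when $L_K\models s(\bar u)$.

Let $K\triangleright f$ mean that $f=\langle s,\bar u\rangle$, where $u_0:K$ and $H(s,\bar u)$. By transitivity, each tier determines this relation on its own elements. An isomorphism between tiers therefore preserves $\triangleright$. It also fixes pure sets, and restricts to all earlier tiers because it preserves levels.

**Lemma 4.2.** *$Z$-towers of every countable length exist. If $(A_\alpha)$ and $(B_\alpha)$ are $Z$-towers of length $\eta$, every isomorphism $A_\alpha\to B_\alpha$ extends to an isomorphism $A_\eta\to B_\eta$. In particular, $A_\eta\cong B_\eta$.*

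*Proof.* A specification in $A_\alpha$ has all its members and symbols in $A_\alpha$, so existence follows from Lemma 2.2(1).

We extend isomorphisms recursively, taking unions at limits. Let $\pi:A_\alpha\to B_\alpha$ be given. It preserves types, so its pointwise action sends $[\bar a,S]_\alpha$ to $[\pi\bar a,S]_\alpha$. This agrees with $\pi$ on the sets already in $A_\alpha$.

If $K$ is new at $\alpha$, so is $\pi K$, and $\pi K$ is obtained from $K$ by renaming each symbol $s$ as $\pi s$. Let $\pi L_K$ be $L_K$ with its symbols renamed in the same way. It is a countable limit of $\pi K$, so it is isomorphic to the limit $L_{\pi K}$ in the second tower. *Any* choice of such isomorphisms, one for each new $K$, completes the extension to $A_{\alpha+1}$. ∎

The next two lemmas use this freedom of choice.

**Lemma 4.3.** *Let $\alpha\le\eta$ and let $\bar a$ be a tuple from $A_\eta$. There is a tuple $\bar c$ from $A_\alpha$ such that every automorphism of $A_\alpha$ fixing $\bar c$ extends to an automorphism of $A_\eta$ fixing $\bar a$.*

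*Proof.* Use induction on the least $\beta$ such that $A_\beta$ contains the entries of $\bar a$. If $\beta\le\alpha$, take $\bar c=\bar a$. Otherwise $\beta=\gamma+1$ with $\gamma\ge\alpha$. Form a tuple $\bar d$ from $A_\gamma$ that lists:

- the entries of $\bar a$ in $A_\gamma$;
- for each other entry that is a set, a tuple $\bar e$ presenting it as $[\bar e,S]_\gamma$;
- for each $K$ new at $\gamma$ whose limit contains entries of $\bar a$, the objects $K$ and $L_K[\bar u]$, where $\bar u$ lists those entries without repetition.

Here $L_K[\bar u]$ lies in $A_\gamma$ because it is a member of $K$.

Let $\pi$ be an automorphism of $A_\gamma$ fixing $\bar d$. It fixes each set in the second item. For $K$ in the third item, we have $\pi K=K$ and
$$(\pi L_K)[\bar u]=\pi(L_K[\bar u])=L_K[\bar u].$$
By Lemma 2.2(1), the isomorphism $\pi L_K\to L_K$ can be chosen to fix $\bar u$. So $\pi$ extends to an automorphism of $A_\eta$ fixing $\bar a$.

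Now take the tuple $\bar c$ that the induction hypothesis gives for $\bar d$. An automorphism of $A_\alpha$ fixing $\bar c$ extends to one of $A_\eta$ fixing $\bar d$. Restrict this to $A_\gamma$ and extend it again as above. ∎

Say that $x$ *involves* $K$ if some $u$ with $u:K$ can be reached from $x$ in finitely many steps, possibly none. A step passes from a set to a member, or from a non-set $v$ to the $K'$ with $v:K'$. This definition also makes sense in ZFD. Pure sets involve no specification, and $K$ does not involve itself.

**Lemma 4.4.** *Every automorphism of $L_K$ extends to an automorphism of $A_\eta$ that fixes all objects not involving $K$.*

*Proof.* Let $K$ be new at $\alpha$. Extend the identity on $A_\alpha$ as in Lemma 4.2, using the given automorphism on $L_K$. Whenever a new $K'\ne K$ does not involve $K$, use the identity on $L_{K'}$. This is allowed because, by induction, $K'$ and its symbols are fixed. So all non-sets not involving $K$ are fixed. A set not involving $K$ is fixed because all its members are. ∎

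### 4.2 Describing the Hierarchy in ZF

For a tuple $\bar a$ in a tower, let $\alpha(\bar a)$ be the least $\alpha$ such that $A_\alpha$ contains its entries. Let $\mathrm{code}(\bar a)$ be the pure set that records:

- the length of $\bar a$, the levels of its entries, and the atomic formulas of ZFD they satisfy;
- the pairs $\langle i,a_i\rangle$ for which $a_i$ is pure;
- the triples $\langle\delta,\bar\imath,\mathrm{tp}_\delta(\bar a\circ\bar\imath)\rangle$, for $\delta\le\alpha(\bar a)$ and $\bar a\circ\bar\imath$ a tuple from $A_\delta$.

Isomorphisms preserve codes, and the code of $\bar a\circ\bar\imath$ can be read from that of $\bar a$. Let $T_\alpha$ be the set of types of tuples in $A_\alpha$, and let
$$\Delta_\alpha=\{\langle\mathrm{code}(\bar a),\mathrm{code}(\bar ab)\rangle\mid\bar ab\text{ a tuple from }A_\alpha\}.$$
By Lemma 4.2, $T_\alpha$ and $\Delta_\alpha$ depend only on $Z$ and $\alpha$.

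Now fix a countable transitive model $V$ of ZF, with height $\theta$ and rank-initial segments $V_\lambda$. Fix a $V$-tower of length $\theta$, and let $\mathbf W=A_\theta$.

**Lemma 4.5.** *For $\alpha<\theta$, the sets $T_\alpha$ and $\Delta_\alpha$ belong to $V$. The map $\alpha\mapsto\langle T_\alpha,\Delta_\alpha\rangle$ is definable in $V$ without parameters, by a formula independent of $V$.*

*Proof.* For a limit $\lambda<\theta$, let $D^\lambda=\langle T^\lambda_\alpha,\Delta^\lambda_\alpha\rangle_{\alpha\le\lambda}$ be the data of a $V_\lambda$-tower of length $\lambda$. We first define $\lambda\mapsto D^\lambda$ in $V$.

Let $G$ be generic over $V$ for the forcing that collapses $V_\lambda$ to be countable by finite conditions. Some real $r\in V[G]$ codes $V_\lambda$. The model $\mathbf L[r]$ of $V[G]$ satisfies ZFC, so it contains a $V_\lambda$-tower of length $\lambda$. Being such a tower is upward absolute, and its data are computed absolutely. Hence $D^\lambda\in V[G]$, and $D^\lambda$ is the only set that $V[G]$ regards as the data of such a tower.

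Apply this to mutually generic $G_0$ and $G_1$. Then $D^\lambda\in V[G_0]\cap V[G_1]=V$. This last equality is Solovay's lemma, whose proof needs no Choice: if a condition of the product forces two names from the separate factors to denote the same subset of a ground model set, its first coordinate decides every member. Thus $D^\lambda$ is the unique $d\in V$ that is forced to be the data of a $\check V_\lambda$-tower of length $\check\lambda$. This defines $D^\lambda$ in $V$.

Next, $[\bar a,S]_\beta$ depends only on $S\cap T_\beta$. Consequently:

(†) A sequence of length $\alpha$ whose sets of types $T_\beta$, for $\beta<\alpha$, all belong to $V_\lambda$ is a $V$-tower iff it is a $V_\lambda$-tower.

Call a limit $\lambda$ with $\alpha<\lambda<\theta$ *adequate for $\alpha$* if $T^\lambda_\beta\in V_\lambda$ for all $\beta<\alpha$. This is definable in $V$. By (†), it implies $\langle T_\alpha,\Delta_\alpha\rangle=\langle T^\lambda_\alpha,\Delta^\lambda_\alpha\rangle$.

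It remains to find an adequate ordinal for each $\alpha<\theta$. Suppose each $\beta<\alpha$ has one. Then $\beta\mapsto T_\beta$ is definable on $\alpha$ in $V$. By Replacement, there is a limit $\lambda>\alpha$ in $V$ such that $V_\lambda$ contains all these $T_\beta$. By (†), $(A_\beta)_{\beta\le\alpha}$ is a $V_\lambda$-tower. So $T^\lambda_\beta=T_\beta$ for $\beta<\alpha$, and $\lambda$ is adequate. ∎

Let $\Delta=\bigcup_{\alpha<\theta}\Delta_\alpha$, a definable class of $V$. We translate each ZFD formula $\varphi(v_0,\dots,v_{n-1})$ into a ZF formula $\varphi^\circ(p)$ about codes. Atomic formulas are looked up in $p$, the translation commutes with connectives, and, after renaming the bound variable,
$$(\exists v_n\,\psi)^\circ(p)\ :=\ \exists q\,\big(\langle p,q\rangle\in\Delta\wedge\psi^\circ(q)\big).$$

**Lemma 4.6.** *For each tuple $\bar a$ from $\mathbf W$:*

1. *$\langle\mathrm{code}(\bar a),q\rangle\in\Delta$ iff $q=\mathrm{code}(\bar ab)$ for some $b\in\mathbf W$.*
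2. *$\mathbf W\models\varphi(\bar a)$ iff $V\models\varphi^\circ(\mathrm{code}(\bar a))$.*

*Proof.* In (1), right to left is the definition. Conversely, suppose $q=\mathrm{code}(\bar a'b')$ and $\mathrm{code}(\bar a')=\mathrm{code}(\bar a)$. Then $\bar a'$ and $\bar a$ have the same type in $A_{\alpha(\bar a)}$. By Lemmas 2.3 and 4.2, an automorphism $\pi$ of $\mathbf W$ sends $\bar a'$ to $\bar a$. Take $b=\pi b'$. Part (2) follows by induction on $\varphi$. ∎

The next lemma says that parameters from later tiers define no extra subsets of an earlier tier.

**Lemma 4.7.** *Let $\alpha<\theta$, let $\bar a$ be any tuple from $\mathbf W$, and let $C$ be a class definable in $V$ with parameters. Then*
$$X=\{b\in A_\alpha\mid\mathrm{code}(\bar ab)\in C\}$$
*equals $[\bar c,S]_\alpha$ for some tuple $\bar c$ from $A_\alpha$ and some $S\in V$. In particular, $X\in A_{\alpha+1}$.*

*Proof.* Take $\bar c$ from Lemma 4.3. Suppose $\mathrm{tp}_\alpha(\bar cb)=\mathrm{tp}_\alpha(\bar cb')$. Some automorphism of $A_\alpha$ fixes $\bar c$ and sends $b$ to $b'$, and it extends to an automorphism of $\mathbf W$ fixing $\bar a$. So $b\in X$ iff $b'\in X$. Thus $X=[\bar c,S]_\alpha$, where $S=\{\mathrm{tp}_\alpha(\bar cb)\mid b\in X\}$.

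We must show that $S\in V$. Since $T_\alpha\in V$, the set $A_\alpha=[\emptyset,T_\alpha]_\alpha$ is an object of $\mathbf W$, of level $\alpha$. Let $\bar e$ list $\bar a$, $\bar c$ and this object. By Lemma 4.6(1), the class of codes of tuples $\bar eb$ is definable in $V$ from $\mathrm{code}(\bar e)$. Such a code tells whether $b\in A_\alpha$. If so, it also gives $\mathrm{code}(\bar ab)$ and $\mathrm{tp}_\alpha(\bar cb)$. Hence $S$ is a subset of $T_\alpha$ definable in $V$, and Separation in $V$ applies. ∎

### 4.3 Verifying the Axioms

**Theorem 4.8.** *$\mathbf W$ is a model of ZFD with pure part $V$. Every countable transitive model of ZFD with pure part $V$ is isomorphic to $\mathbf W$.*

*Proof.* *Pure part.* A pure $x\in\mathbf W$ is recorded in $\mathrm{code}(x)\in V$, so $x\in V$. Conversely, suppose $V_\alpha\subseteq A_\alpha$ and $y\in V_{\alpha+1}$. Then $y$ is the set of $b\in A_\alpha$ whose code shows that $b$ is pure and belongs to $y$. So $y\in A_{\alpha+1}$ by Lemma 4.7. By induction, $V\subseteq\mathbf W$.

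*Basic axioms.* Extensionality, Foundation and the emptiness of non-sets hold by transitivity. Infinity holds because $\omega\in V$. By Lemmas 4.6(2) and 4.7, every subset of $A_\alpha$ definable in $\mathbf W$ with parameters belongs to $A_{\alpha+1}$. This gives Separation, Pairing and Union. It also shows that every subset of $A_\alpha$ in $\mathbf W$ belongs to $A_{\alpha+1}$. Since $A_{\alpha+1}\in\mathbf W$, Power Set follows.

*Replacement.* Suppose that $x$ and the entries of $\bar a$ lie in $A_\alpha$, and that $\mathbf W\models\forall b\in x\,\exists y\,\varphi(\bar a,b,y)$. Work in $V$. For each $p$ in the range of $\Delta_\alpha$, take the least $\beta$, if there is one, such that some $\langle p,q\rangle\in\Delta_\beta$ satisfies $\varphi^\circ(q)$. These ordinals have a bound $\gamma<\theta$. Codes record levels, so by Lemma 4.6 every $b\in x$ has a witness $y\in A_\gamma$. This proves Collection, and hence Replacement.

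*D1 and D2.* Let $K$ be new at $\alpha$. The elements of $L_K$ lie in $A_{\alpha+1}$. Its facts are built from these elements, symbols in $A_\alpha$ and natural numbers by finitely many formations of finite sets. So they lie in $A_\beta$ for $\beta=\max(\alpha,\omega)+\omega$. By Separation, $\mathrm{Lim}\,K$ exists in $\mathbf W$ and equals $L_K$. D1 follows by absoluteness, and D2 holds by construction.

*D3 and D4.* The sets in $A_{\alpha+1}$ are exactly the subsets of $A_\alpha$ in $\mathbf W$. The non-sets in $A_{\alpha+1}$ are exactly the elements of the $L_K$ with $K\in A_\alpha$. By induction, the structure $W_\alpha$ computed in $\mathbf W$ is $A_\alpha$, which gives D3. Lemma 4.7 and the absoluteness of types give D4.

*Uniqueness.* Let $N$ be a countable transitive model of ZFD with pure part $V$. By D4, each subset $X\in N$ of $W_\alpha^N$ has the form $[\bar a,S]_\alpha$, where $S=\{\mathrm{tp}_\alpha(\bar ab)\mid b\in X\}$. This $S$ is pure, so $S\in V$. Conversely, Separation puts each $[\bar a,S]_\alpha$ with $S\in V$ into $N$. By D1 and D2, the non-sets added at each tier are as Definition 4.1 requires. So the tiers of $N$ form a $V$-tower, whose union is $N$ by D3. Lemma 4.2 gives $N\cong\mathbf W$. ∎

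## 5 Comparing the Theorems and Objects of ZF and ZFD

### 5.1 Theorems

The following standard argument removes any need to assume that transitive models exist. We include it because Choice is unavailable.

**Lemma 5.1.** *Let $\Gamma$ be ZF or ZFD, and let $\sigma$ be a sentence of its language. Suppose that, for some finite $\Gamma_0\subseteq\Gamma$, ZFC proves that all countable transitive models of $\Gamma_0$ satisfy $\sigma$. Then $\Gamma$ proves $\sigma$.*

*Proof.* Argue in $\Gamma+\neg\sigma$. Reflection along the rank hierarchy, or along the $W_\alpha$, gives a transitive set model $M$ of $\Gamma_0+\neg\sigma$. Fix an enumeration of all formulas. Also fix a list $\psi_k(v_0,\dots,v_k)$ in which every formula with a distinguished variable occurs, with that variable renamed to a fresh $v_k$.

Call $(a_0,\dots,a_{n-1})$ *witnessing* if each $a_k$ satisfies $\psi_k(a_0,\dots,a_{k-1},\cdot)$ in $M$ whenever some element does. Its *record* lists the ranks of its entries, and the truth values at the tuple of those among the first $n$ formulas whose free variables are among $v_0,\dots,v_{n-1}$.

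Every witnessing tuple can be extended. So the records form a well-orderable tree without leaves, which has an infinite branch. The branch describes a complete theory with witnesses. Its term model is countable, satisfies the theory of $M$, and is well-founded because of the recorded ranks. If the real $r$ codes this model, then $\mathbf L[r]$ satisfies ZFC and has a countable transitive model of $\Gamma_0+\neg\sigma$. This contradicts the hypothesis. ∎

Codes can be defined inside ZFD, using the tiers $W_\alpha$. We now reach the main result.

**Theorem 5.2.**

1. *For each ZF sentence $\sigma$, ZFD proves $\sigma^{\mathsf{pure}}$ iff ZF proves $\sigma$.*
2. *For each ZFD formula $\varphi$, ZFD proves*
$$\forall\bar x\,\big(\varphi(\bar x)\leftrightarrow(\varphi^\circ)^{\mathsf{pure}}(\mathrm{code}(\bar x))\big).$$
*In particular, every sentence is provably equivalent to a sentence about pure sets.*

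*Proof.* As usual in forcing arguments, applying Section 4 to finitely many formulas uses only finitely many axioms of the models concerned.

For (1), the pure sets of ZFD satisfy ZF. Conversely, suppose a finite part of ZFD proves $\sigma^{\mathsf{pure}}$. By the proof of Theorem 4.8, every countable transitive model of a sufficiently large finite part of ZF is the pure part of a model of that part of ZFD. So it satisfies $\sigma$, and Lemma 5.1 applies.

For (2), let $N$ be a countable transitive model of a sufficiently large finite part of ZFD, with pure part $V$. As in the uniqueness proof, its tiers form a $V$-tower. Codes are absolute, so the equivalence holds in $N$ by Lemma 4.6(2). Apply Lemma 5.1. For sentences, note that the code of the empty tuple is a fixed hereditarily finite set. ∎

Hence each complete consistent extension of ZF determines exactly one complete consistent extension of ZFD. By the deduction theorem, conservativity survives adding any axioms about pure sets to both theories. For example, $\mathrm{ZFD}+\mathrm{AC}^{\mathsf{pure}}$ is conservative over ZFC.

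**Theorem 5.3.** *For each formula $\varphi$, ZFD proves the following. Let $K$ be a specification, and let $\bar u,\bar v$ be injective tuples with $(\mathrm{Lim}\,K)[\bar u]=(\mathrm{Lim}\,K)[\bar v]$. If $p$ does not involve $K$, then*
$$\varphi(\bar u,p)\leftrightarrow\varphi(\bar v,p).$$

*Proof.* By Lemma 5.1 and the uniqueness proof of Theorem 4.8, it suffices to check this in the union of a tower. By Lemma 2.2(1), an automorphism of $L_K$ sends $\bar u$ to $\bar v$. By Lemma 4.4, it extends to an automorphism of the model that fixes $p$. ∎

For example, by Theorem 3.2(3), the two square roots of $-1$ in the field $\mathrm{Ab}\,\mathbb C$ satisfy the same formulas with pure parameters. These formulas may use the whole language and quantify over the whole universe.

### 5.2 Objects

We next show that, over a countable transitive model, no other way of adding non-sets supplies a structure with pure symbols that ZFD misses.

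**Theorem 5.4 (ZFC).** *Let $V$ and $\mathbf W$ be as in Section 4, and let $N$ be any countable transitive model of ZFU with pure part $V$. For each set $U\in N$ of non-sets and each $\lambda<\theta$, there is a set $U'\in\mathbf W$ of non-sets such that*
$$\langle R_\lambda(U)^N,\in,\mathsf{Set}\rangle\ \cong\ \langle R_\lambda(U')^{\mathbf W},\in,\mathsf{Set}\rangle .$$

*Proof.* Let $M\in N$ be the structure on the left. By Lemma 2.4, $K=K(M)$ is pure, so $K\in V\subseteq\mathbf W$. Both $M^*$ and $L_K$ are countable limits of $K$, so there is an external isomorphism $j:M^*\to L_K$.

In $\mathbf W$, read off the two relations of $M$ on $L_K$. Let $U'$ be the set of points not marked as sets, so that $U'=j[U]$. The membership relation read off is well-founded, and is extensional outside $U'$. Thus $\mathbf W$ contains its Mostowski collapse $k$ fixing $U'$ pointwise. The map $h=kj$ is an isomorphism from $M$ onto a transitive set.

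We show by induction on $\alpha\le\lambda$ that $h$ maps $R_\alpha(U)^N$ onto $R_\alpha(U')^{\mathbf W}$. Only surjectivity at successor steps needs proof. Let $Y\in\mathbf W$ be a subset of $R_\alpha(U')^{\mathbf W}$, and let $Y'=k^{-1}[Y]\subseteq L_K$.

Suppose $K$ is new at $\gamma$. By D4 there is a tuple $\bar a$ from $A_{\gamma+1}$ such that every automorphism of $\mathbf W$ fixing $\bar a$ preserves $Y'$. Let $\bar u$ list the entries of $\bar a$ that lie in $L_K$. The other entries do not involve $K$, because every step from them leads into $A_\gamma$. By Lemmas 2.2(1) and 4.4, whether a point $v\in L_K$ belongs to $Y'$ depends only on $t(\bar uv)$.

The set $S=\{t(\bar uv)\mid v\in Y'\}$ is a pure set of $\mathbf W$, so $S\in V\subseteq N$. By Separation in $N$,
$$X=\{x\in M\mid\mathrm{tp}_M(j^{-1}\bar u,\,x)\in S\}$$
belongs to $N$. Now $X=j^{-1}[Y']\subseteq R_\alpha(U)^N$. Hence $X\in R_{\alpha+1}(U)^N$ and $h(X)=Y$. ∎

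The isomorphism fixes pure sets. So a higher-order sentence with pure symbols that has a full model in some such $N$ also has one in $\mathbf W$. We did not assume that $N$ is a permutation model.

Finally, we determine exactly how far countability can be relaxed in the existence part of Theorem 4.8.

**Theorem 5.5 (ZFC).** *A transitive set model $V$ of ZF is the pure part of a transitive model of ZFD iff every member of $V$ has cardinality at most $\aleph_1$ in the ambient universe.*

*Proof.* Suppose such a model exists, and let $X\in V$. The definition of $K_X$ is absolute, so the model contains a true limit of $K_X$. By Proposition 3.5 and Choice, $|X|\le\aleph_1$.

Conversely, let $\theta$ be the height of $V$. Follow Definition 4.1 with $Z=V$ and length $\theta$, now allowing the tiers below $\theta$ and the limits $L_K$ to have size $\aleph_1$. Suppose the tiers up to $\alpha<\theta$ have been built. In a forcing extension that makes $V$ and $\aleph_1$ countable they form a $V$-tower, so $T_\alpha\in V$ by Lemma 4.5. Hence $V$ has at most $\aleph_1$ subsets of $T_\alpha$. By Lemma 2.2(2), we can build $A_{\alpha+1}$ of size at most $\aleph_1$. Limit steps below $\theta$ preserve this bound, since those ordinals belong to $V$.

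In the same forcing extension, Theorem 4.8 shows that $A_\theta$ is a model of ZFD with pure part $V$. This conclusion is absolute. ∎

## 6 Conclusion

### 6.1 Summary of Contributions

**Axiomatising Abstract Data Types.** ZFD adds two predicate symbols and four axioms to ZFU. One formation principle supplies primitive ordered pairs, abstract copies of all set-sized structures, and algebraic closures. It also supplies data types that have no model in ZFC, so its use of non-sets is essential.

**Showing ZFD Conservative.** ZFD proves no new theorems about pure sets, and every question in its language reduces to a question about pure sets. Over parameters not involving a data type, the specified facts about a tuple from that data type determine all its properties.

**Showing ZFD Universal.** Over each countable transitive model of ZF, the axioms determine one countable transitive model up to isomorphism. It contains copies of all the segments $R_\lambda(U)$ of all countable transitive models of ZFU with the same pure sets.

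### 6.2 Future Work

**Data Types Compatible with Choice.** Proposition 3.5 shows that Formation must be restricted if every set is to be well-orderable. It would be useful to find a broad, syntactically recognisable class of specifications for which Formation, Dedication and full Choice together are conservative over ZFC.

**Implementing ZFD.** The proofs here have not been machine-checked. An implementation would need a convenient specification language that compiles to amalgamation classes. It would also be useful to measure the cost of converting a ZFD proof about pure sets into a ZF proof.
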